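# Bayesian Repulsive Gaussian Mixtures: Contraction Rates under Arbitrary Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much repulsion a Bayesian Gaussian mixture can carry before density estimation deteriorates. Xie and Xu (2017) proved a nearly parametric contraction rate for their repulsive model, assuming that the repulsive function $g$ vanishes at most linearly at the origin and that the covariances have bounded spectra. For the minimum form of repulsion we obtain a rate for every $g$, possibly depending on the sample size. The contribution of the repulsion is exactly of order $s_n^4$ in every dimension, where $s_n$ balances $-\log g(s)$ against $ns^8$. This gives a necessary and sufficient condition on $g$ for their theorem to hold. We then remove the bounds on the covariances. Much stronger repulsion becomes harmless, and the posterior adapts to unknown smoothness up to a sharp threshold on $g$. We also treat the product form, for which strong repulsion can make the posterior number of components grow polynomially.

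## 1 Introduction

Repulsive priors discourage the components of a mixture from lying close together, so that they can be read as distinct subpopulations. Some densities, however, can only be approximated well by components that are close. A user who increases the repulsion therefore needs to know when density estimation begins to suffer, and by how much.

Without repulsion the theory is well developed. Ghosal and van der Vaart (2001) obtained nearly parametric rates when the truth is a Gaussian mixture. Later results for location mixtures include Zhang (2009) and Saha and Guntuboyina (2020) for maximum likelihood, and Ignatiadis and Kankanala (2026) for the posterior. Kruijer et al. (2010) and Shen et al. (2013) proved adaptation to Hölder smoothness with a common covariance. Canale and De Blasi (2017) obtained slower rates with component-specific covariances.

Petralia et al. (2012) introduced repulsive mixtures, with functions of the type $g(x)=\exp(-x^{-\nu})$. Their theory, like that of arXiv:2510.08838 and arXiv:2612.28087, concerns a fixed finite mixture. The nonparametric case is due to Xie and Xu (2017). Their Theorem 4 gives the $L_1$ rate
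$$(\log n)^t/\sqrt n,\qquad t>p+(\alpha+2)/4, \tag{1.1}$$
for the repulsive Gaussian mixture (RGM) model on $\mathbb R^p$, where $\alpha$ describes the prior tail of the centers. Huang and Ng (2025) extended it to Wasserstein repulsion and full covariance matrices, with a larger exponent. Both results require $g(x)\gtrsim x$ near zero, which excludes the functions of Petralia et al., and both require bounded eigenvalues. Xie and Xu ask what happens when the repulsion grows with $n$, and when the eigenvalues range over $(0,\infty)$.

We obtain contraction rates in both settings. First, when the eigenvalues are bounded below, we prove a rate for arbitrary $g$ and a matching lower bound for the term caused by the repulsion. Under the assumptions of Xie and Xu the exponent in (1.1) drops to $p/2+\alpha/4$. For the minimum form, a given exponent $t\ge p/2+\alpha/4$ is attained if and only if $-\log g(s)=O(\log^{2t}(1/s))$, and the functions of Petralia et al. give the exact rate $n^{-4/(8+\nu)}$. Second, without bounds on the eigenvalues, these same functions give nearly parametric rates. They also give adaptive minimax rates, up to logarithms, exactly when $\nu\le p$. Finally, we show that strong repulsion can inflate the number of components. The lower bounds use a condition on the prior of $K$ that holds under the assumptions of Xie and Xu.

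The main new ingredient is a sharp theory of approximation by mixtures with separated centers. The closest work is Ma et al. (2024), who use local moment matching but constrain the number of centers rather than their spacing. The remaining tools are borrowed:

- the testing scheme of Ghosal et al. (2000), with sets as in Yatracos (1985);
- the lower bound principle of Castillo (2008);
- the Taylor expansion argument of Ghosal and van der Vaart (2001), Zhang (2009) and Saha and Guntuboyina (2020), which accounts for the smaller logarithmic exponent.

That finite Gaussian mixtures can be learned without parameter bounds is known from Ashtiani et al. (2020).

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 The Repulsive Mixture Model

The observations $y_1,\dots,y_n\in\mathbb R^p$ are i.i.d. with density $f_0$. Under the prior $\Pi$,
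$$f=\sum_{k=1}^Kw_k\,\phi(\cdot\mid\mu_k,\Sigma_k),\qquad K\sim p_K,\qquad (w\mid K)\sim\mathrm{Dirichlet}(\beta,\dots,\beta),$$
where $\phi(\cdot\mid\mu,\Sigma)$ is the density of $\mathrm N(\mu,\Sigma)$ and $\beta>0$. Given $K$, the weights, centers and covariances are independent. The $\Sigma_k$ are i.i.d. from $P_\Sigma$, and the centers have density
$$Z_K^{-1}\,h_K(\mu_1,\dots,\mu_K)\prod_{k=1}^Kp_\mu(\mu_k).$$
Here $h_1=1$, and for $K\ge2$ the function $h_K$ has one of two forms, indexed by $r$:
$$h_K=\min_{k<k'}g(\|\mu_k-\mu_{k'}\|)\quad(r=1),\qquad h_K=\prod_{k<k'}g(\|\mu_k-\mu_{k'}\|)^{1/K}\quad(r=2).$$

We allow any nondecreasing $g:[0,\infty)\to[0,1]$ that is not identically zero, so $Z_K\le1$. Both $g=g_n$ and $p_K$ may depend on $n$. Write $\ell_n=-\log g_n$, and write $\ell$ when $g$ is fixed. For $\gamma>0$ define the *critical separation*
$$s_n(\gamma)=\sup\{s\in(0,1]:\ \ell_n(s)^{1/r}>ns^{2\gamma}\},\qquad s_n=s_n(4),$$
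with $\sup\varnothing=0$. By monotonicity,
$$\ell_n(s)^{1/r}\le ns^{2\gamma}\ \text{ if } s_n(\gamma)<s\le1,\qquad \ell_n(s)^{1/r}\ge ns_n(\gamma)^{2\gamma}\ \text{ if }s<s_n(\gamma). \tag{2.1}$$

## 3 Theoretical Properties of the Posterior

### 3.1 Notation and Conditions

Put $L=\log n$, and let $\mathbb B_R$ be the centered ball of radius $R$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Let $\phi_v$ be the density of $\mathrm N(0,vI)$, let $\phi=\phi_1$, and write $f_G=\phi*G$. We use $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ and $\chi^2(f,f')=\int(f-f')^2/f'$. A finite Gaussian mixture is *$s$-separated* if its centers are pairwise at least $s$ apart. The set of such mixtures is $\mathcal M_s$.

A sequence of events is *negligible* if its expected posterior probability tends to zero. The posterior *contracts at rate $\epsilon_n$* if $\{\|f-f_0\|_1>M\epsilon_n\}$ is negligible for some $M$. Contraction is *uniform* on a class if one $M$ works along every sequence of true densities from that class.

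Fix $B_1>1$ and $b_1>0$, and let
$$\mathcal F=\{f_G:\ G(\|\mu\|>t)\le B_1e^{-b_1t^2}\text{ for all }t\ge0\}.$$
We choose units in which the lower eigenvalue bound of Xie and Xu equals one. For $\Sigma\succeq I$ we have $\mathrm N(\mu,\Sigma)=\mathrm N(0,I)*\mathrm N(\mu,\Sigma-I)$. Hence the true densities they allow are exactly the members of the classes $\mathcal F$.

Call $P_\Sigma$ *thick* on a set of matrices if $P_\Sigma(\|\Sigma-\Sigma'\|\le\delta)\ge c\delta^C$ for all $\Sigma'$ in the set and all $\delta\in(0,1]$. We use the following conditions.

- **C1.** $p_\mu(\mu)\ge c\exp(-C\|\mu\|^\alpha)$ for some $\alpha\ge2$.
- **C2.** $c\,e^{-CK\log K}Z_K\le p_K(K)\le Ce^{-cK}$ for all $K\ge1$.
- **C3.** If $r=2$, then $g$ is fixed and $\int_{\mathbb B_1}\ell(\|x\|)\,dx<\infty$. Nothing is required if $r=1$.
- **C4.** $\Sigma\succeq I$ almost surely, and $P_\Sigma$ is thick on $\{I+xuu^\top:0\le x\le x_0\}$ for some unit vector $u$ and some $x_0>0$.
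- **C5.** $p_K(K)\le Ce^{-K}Z_K$ for all $K\ge1$.

Condition C5 is used only for lower bounds. The assumptions of Xie and Xu imply all five conditions, without using their requirement $g(x)\gtrsim x$. For C5 this follows from their Theorem 1, which gives $Z_K\ge e^{-CK}$ when $\ell(\|\mu_1-\mu_2\|)$ is square integrable under $p_\mu\otimes p_\mu$. For C4 we take their eigenvalue density to be bounded below on its support, as their proof does.

**Example.** The prior $p_K(K)\propto Z_K\lambda^K/K!$, used in Theorem 5 of Xie and Xu, satisfies C2 and C5 for every sequence $g_n$. Indeed $Z_1=1$ and $Z_K\le1$, so its normalizing sum lies between $\lambda$ and $e^\lambda$. The zero-truncated Poisson prior satisfies C2 for every $g_n$, and C5 whenever $Z_K\ge e^{-CK}$.

### 3.2 Approximation by Separated Mixtures

The effect of separation depends on whether the fitted components may be narrower than the true ones.

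**Theorem 1.** *For all sufficiently small $s>0$,*
$$cs^4\le\sup_{f_0\in\mathcal F}\ \inf_{f\in\mathcal M_s,\ \text{all }\Sigma_k\succeq I}\|f-f_0\|_1\le Cs^4, \tag{3.1}$$
$$e^{-C/s^2}\le\sup_{f_0\in\mathcal F}\ \inf_{f\in\mathcal M_s}\|f-f_0\|_1\le e^{-c/s^2}. \tag{3.2}$$

Moving the centers to a grid gives an error of order $s$, or $s^2$ if means are preserved. To reach $s^4$, we replace each local cluster by one atom at its barycenter and a few light atoms further out. This matches three moments and leaves enough freedom to avoid collisions. A pair of close atoms shows that the fourth moment cannot be matched as well.

### 3.3 Posterior Contraction Rate

**Theorem 2.** *Assume C1–C4. The posterior contracts uniformly on $\mathcal F$ at the rate*
$$\epsilon_n=\frac{(\log n)^{p/2+\alpha/4}}{\sqrt n}+\begin{cases}s_n^4,&r=1,\\ (\log n)^{p/2+1/4}\,s_n^4,&r=2.\end{cases}$$

If $g(x)\gtrsim x$, then $ns_n^8\lesssim L^{1/r}$. The first term then gives the rate for both forms, which improves (1.1). In general the second term cannot be removed.

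**Theorem 3.** *Assume C1–C5 and $ns_n^8/\log n\to\infty$.*

*(i) There are two-component mixtures $f_{0,n}\in\mathcal F$ under which $\{\|f-f_{0,n}\|_1\le cs_n^4\}$ is negligible.*

*(ii) Suppose that $g$ is fixed and positive on $(0,\infty)$. For every $\epsilon_n'=o(s_n^4)$ there is a fixed $f_0\in\mathcal F$ at which the posterior does not contract at rate $\epsilon_n'$.*

*Both statements remain valid along any subsequence of sample sizes.*

Together these theorems identify the repulsive functions for which (1.1) is true.

**Corollary 1.** *Assume C1–C5 with $r=1$, and let $g$ be fixed and positive on $(0,\infty)$. For each $t\ge p/2+\alpha/4$ the following are equivalent:*

*(a) the posterior contracts at rate $(\log n)^t/\sqrt n$ at every $f_0\in\mathcal F$;*

*(b) it does so uniformly on $\mathcal F$;*

*(c) $-\log g(s)=O(\log^{2t}(1/s))$ as $s\to0$.*

**Remark 1.** Let $g(x)=\exp(-x^{-\nu})$ and assume C1–C5. For $r=1$ the worst-case rate is $n^{-4/(8+\nu)}$ up to constants, in every dimension. For $r=2$, where C3 means $\nu<p$, it is $n^{-8/(16+\nu)}$ up to logarithms.

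**Remark 2.** Let $r=1$. For $g_n(x)=x/(g_0(n)+x)$ with $1\le g_0(n)\le e^n$, the choice raised by Xie and Xu, we have $ns_n^8\asymp L+\log g_0(n)$. The rate is
$$\sqrt{\{(\log n)^{p+\alpha/2}+\log g_0(n)\}/n},$$
and under C5 it is exact once $\log g_0(n)$ dominates. For a hard core $g_n(x)=\mathbb 1(x\ge a_n)$ with $a_n\le1$ we have $s_n=a_n$. Nearly parametric contraction then holds exactly when $a_n\lesssim n^{-1/8}$ up to logarithms.

### 3.4 Unrestricted Covariance Matrices

We now drop C4 and put no restriction on the support of $P_\Sigma$. For $\gamma>0$ and $A\ge1$, let $\mathcal H_\gamma$ be the class of densities satisfying
$$f_0(y)\le A\exp(-\|y\|^{1/A}) \tag{3.3}$$
and such that, for each $\sigma\in(0,1]$, some distribution $G$ has $H(f_0,\phi_{\sigma^2}*G)\le A\sigma^\gamma$. Shen et al. (2013) establish this approximation property for locally $\gamma$-Hölder densities under integrability and tail conditions. Our proofs use only the definition.

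**Theorem 4.** *Assume C1–C3.*

*(i) If $P_\Sigma$ is thick at $\theta I$ for some $\theta\in(0,1)$, the posterior contracts uniformly on $\mathcal F$ at the rate*
$$\sqrt{\frac{\log n}{n}\Big\{(\log n)^{p+\alpha/2}+\ell_n\big(c/\sqrt{\log n}\big)\Big\}}.$$

*(ii) If $P_\Sigma$ is thick on $\{vI:0<v\le1\}$, then for every $\gamma$ and $A$ the posterior contracts uniformly on $\mathcal H_\gamma$ at the rate*
$$(\log n)^C\big\{n^{-\gamma/(2\gamma+p)}+s_n(\gamma)^\gamma\big\}.$$

*When $r=2$, the terms containing $\ell_n$ and $s_n(\gamma)$ may be deleted.*

Part (i) covers untruncated inverse gamma and inverse Wishart priors. Part (ii) covers gamma and Wishart priors.

**Theorem 5.** *Let $r=1$. Assume C1, C2 and C5, and let $P_\Sigma$ be thick at $I$. If $A$ is large enough and $s_n(\gamma)\ge n^{-1/(2\gamma+p)}$, there are $f_{0,n}\in\mathcal H_\gamma$ with bounded $\gamma$-Hölder norms under which*
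$$\{\|f-f_{0,n}\|_1\le(\log n)^{-C}s_n(\gamma)^\gamma\}$$
*is negligible.*

**Remark 3.** Let $r=1$ and $g(x)=\exp(-x^{-\nu})$. By Theorem 4(i) the rate on $\mathcal F$ is nearly parametric for every $\nu$. The polynomial loss in Remark 1 is thus caused by truncating the eigenvalue prior at the smallest true variance. On $\mathcal H_\gamma$, Theorems 4 and 5 give the exact polynomial order $n^{-\gamma/(2\gamma+\max\{p,\nu\})}$, which is the minimax order if and only if $\nu\le p$.

**Remark 4.** In Theorem 4(i), a hard core of radius $c/\sqrt{\log n}$ costs nothing. By (3.2), a hard core of radius $C/\sqrt{\log n}$ with $C$ large forces a worst-case error of at least $n^{-1/4}$.

### 3.5 Effect of Strong Repulsion on the Posterior of $K$

The square root in the definition of $s_n$ for $r=2$ comes from the exponent $1/K$. The posterior can weaken the penalty on a close pair by adding components of tiny weight, and it does so.

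**Theorem 6.** *Assume C1–C5 with $r=2$ and $g(x)=\exp(-x^{-\nu})$, $0<\nu<p$. There are two-component mixtures $f_{0,n}\in\mathcal F$ under which the expected posterior probability of*
$$(\log n)^{-C}\,n^{\nu/(16+\nu)}\le K\le(\log n)^C\,n^{\nu/(16+\nu)}$$
*tends to one.*

## 4 Conclusion

The price of repulsion is set by the accuracy of $s$-separated mixtures. It is $s^4$ when the truth reaches the smallest admissible variance, $\exp(-c/s^2)$ when it stays above it, and $s^\gamma$ up to logarithms for smoothness $\gamma$. In practice, strong repulsion should be paired with a covariance prior that reaches below the true variances.

We have not addressed the optimality of the logarithmic factors. Our lower bounds also rely on C5. Without it, very small values of $Z_K$ could offset part of the repulsion, and the exact rate in that case is not determined here.

## References

- Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.
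- Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* 23.
- Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
- Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Huang, W. and Ng, T. L. J. (2025). Bayesian Wasserstein repulsive Gaussian mixture models. arXiv:2504.21391.
- Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.
- Kruijer, W., Rousseau, J. and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.
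- Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
- Petralia, F., Rao, V. and Dunson, D. B. (2012). Repulsive mixtures. arXiv:1204.5243.
- *Repulsive priors for controlling distributional overlap in Bayesian mixture models* (2026). arXiv:2612.28087.
- *Repulsive priors via mixtures of projection determinantal point processes* (2025). arXiv:2510.08838.
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.
- Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* 100.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Xie, F. and Xu, Y. (2017). Bayesian repulsive Gaussian mixture model. arXiv:1703.09061.
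- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* 19.

# Supplementary Material

## A Supporting Results

Throughout, $n$ is large. The density $f_0$ may vary with $n$ but satisfies (3.3) for a fixed $A$, as all members of $\mathcal F$ do. We write $P_f$ for the law with density $f$, put $P_0=P_{f_0}$, and abbreviate "with probability tending to one" to w.h.p. Let
$$R_n(f)=\prod_{i=1}^n\frac{f(y_i)}{f_0(y_i)},\qquad D_n=\int R_n(f)\,d\Pi .$$

A set $\mathcal M$ of densities has *complexity at most $T'$* if there is a list of at most $e^{T'}$ pairs $(\tilde f,U)$, with $\tilde f\in L_1$ and $P_0(U)\le C/n$, such that each $f\in\mathcal M$ satisfies
$$\|f-\tilde f\|_1\le2P_f(U)+1/n$$
for some listed pair.

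**Lemma A.1.** *Suppose $D_n\ge e^{-T}$ w.h.p., where $T\to\infty$.*

*(i) Events of prior probability at most $Ce^{-2T}$ are negligible.*

*(ii) If $\mathcal M$ has complexity at most $T'$, then $\{f\in\mathcal M:\|f-f_0\|_1>40\sqrt{(T+T')/n}\}$ is negligible.*

*Proof.* Part (i) follows from $\mathbb E_0\int_ER_n\,d\Pi\le\Pi(E)$.

For (ii), let $\epsilon$ be the stated radius. Take $f$ in the stated set, with its pair $(\tilde f,U)$. If $P_f(U)\ge\epsilon/16$, then $P_f(U)-P_0(U)\ge\epsilon/20$. Otherwise $\|f-\tilde f\|_1\le\epsilon/8+1/n$, and $V=\{f_0>\tilde f\}$ satisfies
$$P_0(V)-P_f(V)\ge\int(f_0-f)_+-2\|f-\tilde f\|_1\ge\epsilon/20.$$

Reject $f_0$ if the empirical frequency of one of these at most $2e^{T'}$ sets differs from its $P_0$-probability by more than $\epsilon/40$. By Hoeffding's inequality, the type I error is at most $4e^{T'-2(T+T')}$ and each type II error is at most $e^{-2(T+T')}$. By Fubini's theorem, the expected posterior mass is at most $4e^{-2T}+e^{-T}+o(1)$. ∎

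**Lemma A.2.** *Assume C1–C3. Let $\bar f\in\mathcal M_{2s}$, with $1/n\le s\le1$, have $N\le n^2$ components and centers in $\mathbb B_R$, where $1\le R\le n$. Suppose its covariances are at least $n^{-2}I$ and lie in a set on which $P_\Sigma$ is thick. Then w.h.p.*
$$D_n\ge\exp\{-CN(L+R^\alpha)-\Lambda\}\,R_n(\bar f),$$
*where $\Lambda=0$ if $N=1$, and otherwise*
$$\Lambda=\ell_n(s)\quad(r=1),\qquad\Lambda=C\min\big\{N\sqrt{\ell(s)L},\ s^{-p}\big\}\quad(r=2).$$

*Proof.* Fix $K\ge N$ with $\log K\le CL$. Pad the weights $\bar w$ of $\bar f$ with zeros, and put $\eta=1/(2n)$. Require
$$w\in(1-\eta)\bar w+\frac{\eta}{2K}\mathbf 1+\frac\eta2\Delta^K,$$
where $\Delta^K$ is the simplex. This set has volume $(\eta/2)^{K-1}/(K-1)!$. On it the Dirichlet density is at least $\Gamma(K\beta)\Gamma(\beta)^{-K}(\eta/2K)^{K\beta}$. Its probability is therefore at least $e^{-CKL}$.

Require also that the first $N$ centers and covariances lie within $n^{-8}$ of those of $\bar f$. Before multiplication by $h_K$, this has probability at least $e^{-CN(L+R^\alpha)}$. These $N$ centers are then $s$-separated, and the corresponding log densities change by $O(n^{-2})$ on $\mathbb B_n$. Hence $f\ge(1-1/n)\bar f$ on $\mathbb B_n$. This ball contains the sample w.h.p., and then $R_n(f)\ge R_n(\bar f)/4$.

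By C2, $p_K(K)/Z_K\ge e^{-CKL}$, so it remains to bound $h_K$. If $N=1$ or $r=1$, take $K=N$, and the claim follows. For $r=2$ we use two choices of $K$.

*First take $K=N$.* The balls of radius $s/2$ about the centers are disjoint. For $j\ne i$, each $x$ in the $j$th ball has $\|x-\mu_i\|\le\frac32\|\mu_j-\mu_i\|$. Therefore
$$\sum_{j\ne i}\ell(\|\mu_j-\mu_i\|)\le N\ell(1)+Cs^{-p}\int_{\mathbb B_{3/2}}\ell\big(\tfrac23\|x\|\big)dx,$$
and $-\log h_N\le CN+Cs^{-p}$.

*Next take $K=N+\lceil N\sqrt{\ell(s)/L}\rceil$.* This is allowed, since C3 and monotonicity give $\ell(s)\le Cs^{-p}$. By C1, $p_\mu$ dominates a multiple of the uniform density on $\mathbb B_1$. If $X$ has that uniform law, then $\sup_x\mathbb E\,\ell(\|x-X\|)\le C$. By Jensen's inequality, the integral of $h_K$ over the additional centers is at least $\exp\{-CK-N^2\ell(s)/K\}$. Finally, $KL+N^2\ell(s)/K\le2NL+2N\sqrt{\ell(s)L}$. ∎

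**Lemma A.3.** *Let $f_1$ and $\bar f$ be densities.*

*(i) If $\|f_0-f_1\|_1\le n^{-3}$, then $R_n(\bar f)\ge(4n)^{-1}\exp\{-n\chi^2(f_1,\bar f)\}$ w.h.p.*

*(ii) If $\bar f\ge n^{-C}f_0$ at all observations w.h.p., then $R_n(\bar f)\ge\exp\{-CL^2(1+nH^2(f_0,\bar f))\}$ w.h.p.*

*Proof.* (i) We have $P_0\{f_1<(1-1/n)f_0\}\le n\|f_0-f_1\|_1\le n^{-2}$, so $R_n(f_1)\ge1/4$ w.h.p. Under $f_1$, the product $\prod_if_1(y_i)/\bar f(y_i)$ has mean $(1+\chi^2)^n$. It exceeds $ne^{n\chi^2}$ with probability at most $1/n$. The laws of the sample under $f_0$ and $f_1$ differ by at most $n^{-2}$ in total variation.

(ii) Put $x_i=\{\bar f(y_i)/f_0(y_i)\}^{1/2}$. For $x\ge n^{-C}$,
$$-\log x\le(1-x)+CL(1-x)^2 .$$
Also $\mathbb E_0(1-x_i)=H^2/2$ and $\mathbb E_0(1-x_i)^2\le H^2$. By the inequalities of Chebyshev and Markov, both $\sum_i(1-x_i)$ and $\sum_i(1-x_i)^2$ are at most $2L(1+nH^2)$ w.h.p. ∎

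**Lemma A.4.** *Let $f_0\in\mathcal F$. The set of all densities $f_G$ has complexity at most $CL^{p+1}$. Moreover, some $G_1$ with at most $CL^p$ atoms, all in $\mathbb B_{C\sqrt L}$, satisfies $\|f_0-f_{G_1}\|_1\le n^{-3}$.*

*Proof.* Let $R$ be a large multiple of $\sqrt L$, and let $J=\lceil15R^2\rceil$. For $\|\mu\|\le2R$ put
$$v_\mu(y)=\mathbb 1_{\mathbb B_R}(y)\,\phi(y)e^{-\|\mu\|^2/2}\sum_{j<J}\frac{(y^\top\mu)^j}{j!},$$
and otherwise put $v_\mu=0$. On $\mathbb B_R$, the error $|\phi(y-\mu)-v_\mu(y)|$ is at most $(2eR^2/J)^J\le e^{-J}$ in the first case and $e^{-R^2/2}$ in the second. So $v_G=\int v_\mu\,dG$ is within $n^{-4}$ of $f_G\mathbb 1_{\mathbb B_R}$ in $L_1$.

The functions $v_G$ lie in an $L_1$ ball of radius 2 in a space of dimension at most $J^p$. That ball has a $1/(2n)$-net of size $(Cn)^{J^p}$. Taking $U=\mathbb B_R^c$ proves the first claim.

Let $G'$ be the mixing distribution of $f_0$ conditioned on $\mathbb B_{R/2}$. By Carathéodory's theorem, some $G_1$ with at most $J^p+1$ atoms in $\mathbb B_{R/2}$ has $v_{G_1}=v_{G'}$. The conditioning error and the masses of both mixtures outside $\mathbb B_R$ are each at most $n^{-4}$, which proves the second claim. ∎

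**Lemma A.5.** *Let $\delta$ be small and $1\le k\le1/\delta$. There is a list of at most $\delta^{-Ck}$ pairs $(\tilde f,U)$ with the following properties. Every $f_0$ satisfying (3.3) has $P_0(U)\le Ck\delta$. Every mixture $f$ of at most $k$ Gaussians, with total weight at most one, satisfies $\|f-\tilde f\|_1\le2\int_Uf+\delta$ for some listed pair.*

*In particular, for $k\le n$, the mixtures with at most $k$ components have complexity at most $CkL$.*

*Proof.* Call a component regular if $\|\mu\|\le1/\delta$ and $\delta^2I\preceq\Sigma\preceq\delta^{-2}I$. On this set the map from parameters to $L_1$ is $C\delta^{-2}$-Lipschitz. Hence the regular parts of the mixtures have a $\delta$-net of size $\delta^{-Ck}$.

Every other component puts at least half its mass either on $O=\{\|y\|>1/(2\delta)\}$ or on a slab $\{|\omega^\top y-a|\le\delta\}$ with $\|\omega\|=1$. Round $\omega$ to precision $\delta^2$ and $a$ to precision $\delta/2$. This shows that the part of the slab outside $O$ lies in one of $\delta^{-C}$ fixed slabs of half-width $2\delta$. By (3.3), $O$ and each such slab have $P_0$-mass at most $C\delta$.

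Let $U$ range over the unions of $O$ with at most $k$ of these slabs. For one such $U$, the components that are not regular have total weight at most $2\int_Uf$. For the last claim take $\delta=n^{-2}$. ∎

## B Proof of Theorem 1

The first lemma is a standard moment matching bound; compare Wu and Yang (2020).

**Lemma B.1.** *Let $G$ and $G'$ have mean zero and equal moments up to order three. Suppose both give $\|\mu\|^j$ expectation at most $a^j\sqrt{j!}$ for all $j$, where $a\le1/2$. Then $\chi^2(f_G,f_{G'})\le12a^8$.*

*Proof.* Jensen's inequality gives $f_{G'}\ge\phi\exp(-\frac12\int\|\mu\|^2dG')\ge\phi/2$. Moreover,
$$\int\frac{(f_G-f_{G'})^2}{\phi}=\iint e^{\mu^\top\mu'}d(G-G')(\mu)\,d(G-G')(\mu')\le4\sum_{j\ge4}a^{2j}\le6a^8,$$
because the first four terms of the exponential series integrate to zero. ∎

**Lemma B.2.** *There are $s_0$ and $C$, depending only on $p$, such that the following holds for $s\le s_0$. If $G$ has $N$ atoms in $\mathbb B_R$, then some $G'$ with at most $CN$ atoms, $s$-separated and in $\mathbb B_{R+1}$, satisfies $\chi^2(f_G,f_{G'})\le Cs^8$.*

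*Proof.* **Step 1: grouping.** Let $M\ge2^{p+2}$ be a constant chosen below. Partition $\mathbb R^p$ into half-open cubes of side $Ms$, and start with one group for each cube of positive mass. As long as two groups have $G$-barycenters less than $s$ apart, merge them.

A merger moves each of the two barycenters by less than $s$. By induction, in a group of $j$ cubes the barycenter of each cube is within $(j-1)s$ of that of the group.

No group ever has more than $2^p$ cubes. Indeed, the first group to exceed this size would have at most $2^{p+1}$ cubes. All of them would meet a ball of diameter less than $2^{p+2}s\le Ms$, and such a ball meets at most $2^p$ cubes.

The final barycenters are thus $s$-separated, and each group is supported within $a=2\sqrt p\,Ms$ of its barycenter.

**Step 2: matching three moments.** Consider a group with barycenter $m$. By Carathéodory's theorem, its normalized law has the same moments up to order three as some $\sum_{i\le J}q_i\delta_{m+v_i}$, where $J=\binom{p+3}3$ and $\|v_i\|\le a$.

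Let $v=\rho\omega$ with $\|\omega\|=1$ and $0\le\rho\le a$, and let $b\in[a,2a]$. Define $\pi_{v,b}$ by placing mass
$$\frac{\rho^2}{(b+\rho)(2b+\rho)}\ \text{ at }(b+\rho)\omega,\qquad\frac{\rho^2}{b(2b+\rho)}\ \text{ at }-b\omega,$$
and the rest at the origin. The two displayed masses sum to $\rho^2/\{b(b+\rho)\}\le1/2$. The first three moments along $\omega$ are $0$, $\rho^2$ and $\rho^3$.

Since $\sum_iq_iv_i=0$, the translate of $\sum_iq_i\pi_{v_i,b_i}$ by $m$ has the moments of the group up to order three, for every choice of the $b_i$.

**Step 3: avoiding collisions.** Place all barycenters first, and then choose the numbers $b_i$ one at a time over all groups. The atoms of a group lie within $3a$ of its barycenter.

An atom within $s$ of a candidate position for the group at $m$ therefore belongs to a group whose original support lies within $8a$ of $m$. That ball meets at most $(32\sqrt p+2)^p$ cubes. So at most $(2J+1)(32\sqrt p+2)^p$ atoms are relevant, a number independent of $M$.

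Each relevant atom rules out a set of values of $b$ of length at most $4s$. For $M$ large these sets cannot cover $[a,2a]$. The two new atoms are also at least $2a$ apart. The resulting $G'$ is thus $s$-separated and has at most $(2J+1)N$ atoms.

Choose $s_0$ so that $3a\le1/2$. Apply Lemma B.1 to each group after translation, and use the joint convexity of $\chi^2$. ∎

For the lower bound, fix a unit vector $u$ (that of C4, when C4 is assumed) and let $F_d=\frac12(\delta_{du}+\delta_{-du})$.

**Lemma B.3.** *Let $w\in(0,1]$, let $G^\circ$ be finitely supported with no atom at the origin, and put $G_d=(1-w)G^\circ+wF_d$. There are $\zeta,d_0>0$ such that, for $0<d\le d_0$, every $f\in\mathcal M_{4d}$ with all $\Sigma_k\succeq I$ satisfies $\|f-f_{G_d}\|_1>\zeta d^4$.*

*Proof.* Write $f=f_G$ with $G=\sum_kw_k\mathrm N(\mu_k,\Sigma_k-I)$, and suppose $\|f-f_{G_d}\|_1\le\zeta d^4$. Let
$$W(\mu)=e^{-\|\mu\|^2/4}\prod_{x\in\operatorname{supp}G^\circ}\|\mu-x\|^2 .$$
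This function is nonnegative, vanishes on the support of $G^\circ$, and is positive at the origin.

Any polynomial times $e^{-\|\mu\|^2/4}$ is a linear combination of derivatives of $\phi*\phi$. It is therefore the convolution of $\phi$ with a bounded function. Hence, for each fixed polynomial $P$ of degree at most four,
$$\Big|\int P(\mu/d)W(\mu)\,d(G-G_d)\Big|\le Cd^{-4}\|f-f_{G_d}\|_1\le C\zeta. \tag{B.1}$$

Define the ball and the shell
$$U=\{\|\mu-du\|<d/4\},\qquad V=\{d/4\le\|\mu-du\|\le3d/4\}.$$
The polynomial $Q(x)=\|x-u\|^2\|x+u\|^2$ is nonnegative, vanishes at $\pm u$, and is bounded below on $V/d$. So (B.1) gives $G(V)\le C\zeta$.

For $C_0$ large, $P(x)=u^\top x+\frac12-C_0Q(x)$ is nonpositive off $U/d$ and at most 2 on it. Also $\int P(\mu/d)W\,dG_d\to wW(0)/2$ as $d\to0$. So (B.1) gives $G(U)\ge c-C\zeta$. For $\zeta$ small we conclude that
$$G(V)<3^{-p}G(U). \tag{B.2}$$

Now take a component with $\|\mu_k-du\|\ge3d/4$, and choose $\lambda\in[1/3,1)$ with $(1-\lambda)\|\mu_k-du\|=d/2$. The homothety with center $\mu_k$ and ratio $\lambda$ maps $U$ into $V$. A Gaussian density, on its affine support, increases toward the mean. Hence $\mathrm N(\mu_k,\Sigma_k-I)$ gives $V$ at least $\lambda^p\ge3^{-p}$ times the mass it gives $U$.

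By (B.2), some center must lie at distance less than $3d/4$ from $du$. The same argument applies to $-du$. These two centers are distinct and less than $4d$ apart, a contradiction. ∎

**Lemma B.4.** *Fix $\theta\in(0,1)$. Let $G$ be supported in $\mathbb B_R$, and let $s\le\sigma$. Some mixture $\bar f$ with covariances $\theta\sigma^2I$ and centers in $s\mathbb Z^p\cap\mathbb B_{R+\sigma^2/s}$ satisfies $\|\bar f-\phi_{\sigma^2}*G\|_1\le Ce^{-c\sigma^2/s^2}$.*

*Proof.* Give $z\in s\mathbb Z^p$ the weight $s^p(\phi_{(1-\theta)\sigma^2}*G)(z)$. We have
$$\phi_{\theta\sigma^2}(y-z)\,\phi_{(1-\theta)\sigma^2}(z-\mu)=\phi_{\sigma^2}(y-\mu)\,\phi_{\theta(1-\theta)\sigma^2}\big(z-(1-\theta)y-\theta\mu\big).$$
Poisson summation gives $s^p\sum_z\phi_v(z-x)=1+O(e^{-2\pi^2v/s^2})$, uniformly in $x$, for $v\ge cs^2$. So the full lattice mixture equals $\{1+O(e^{-c\sigma^2/s^2})\}\,\phi_{\sigma^2}*G$.

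The same formula, with $\phi_v(x)=2^{p/2}e^{-\|x\|^2/(4v)}\phi_{2v}(x)$, shows that the weights outside $\mathbb B_{R+\sigma^2/s}$ sum to $O(e^{-c\sigma^2/s^2})$. Delete them and renormalize. ∎

**Lemma B.5.** *Let $f_1,\dots,f_J$ be densities bounded by $Ce^{-c\|y\|^2}$, at mutual $L_1$ distances at least $\epsilon$, where $\epsilon$ is small. If $s\le1$ and each $f_j$ is within $\epsilon/100$ of a member of $\mathcal M_s$, then*
$$\log J\le Ck\log(k/\epsilon),\qquad k=Cs^{-p}\log^{p/2}(1/\epsilon).$$

*Proof.* Put $\epsilon'=\epsilon/100$, and choose $R=C\sqrt{\log(1/\epsilon)}$ so that $P_{f_j}(\mathbb B_R^c)\le\epsilon'$. A Gaussian centered outside $\mathbb B_R$ has at least half its mass there. In the approximant of $f_j$, such components therefore have total weight at most $4\epsilon'$.

Deleting them leaves at most $(3R/s)^p\le k$ components and an error of at most $5\epsilon'$. Lemma A.5 with $\delta=c\epsilon'/k$ gives a listed $\tilde f$ within $16\epsilon'<\epsilon/2$ of $f_j$. Different $j$ receive different $\tilde f$, so $J\le\delta^{-Ck}$. ∎

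**Proof of Theorem 1.** Every $f_G$ is an $L_1$ limit of finite location mixtures, and $\|f-f'\|_1^2\le\chi^2(f,f')$. So Lemma B.2 gives the upper bound in (3.1). Lemma B.3 with $w=1$ and $d=s/4$ gives the lower bound, since $f_{F_d}\in\mathcal F$ for small $d$.

For the upper bound in (3.2), condition the mixing distribution on $\mathbb B_{1/s}$ and apply Lemma B.4 with $\sigma=1$.

For the lower bound, let $m$ be a large integer and consider the mixing densities
$$\phi_{\tau^2}(\mu)\Big\{1+\sum_{j\in\{1,\dots,m\}^p}a_j\sin\big(j^\top\mu/\sqrt m\big)\Big\},\qquad a_j\in e^{-m}\mathbb Z\cap[0,m^{-p}].$$
There are at least $\exp(cm^{p+1})$ of them. For a small fixed $\tau$, the resulting mixtures lie in $\mathcal F$. With $\kappa=\tau^2/(1+\tau^2)$, these mixtures are
$$\phi_{1+\tau^2}(y)\Big\{1+\sum_ja_je^{-\kappa\|j\|^2/(2m)}\sin\big(\kappa j^\top y/\sqrt m\big)\Big\}.$$
On the cube $[-\pi\sqrt m/\kappa,\pi\sqrt m/\kappa]^p$ the sines are orthogonal and both Gaussian factors are at least $e^{-Cm}$. So the mixtures are at mutual $L_1$ distances at least $\epsilon=e^{-Cm}$.

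If $s\ge C_1/\sqrt m$, the bound of Lemma B.5 is at most $CC_1^{-p}m^{p+1}$, which is less than $cm^{p+1}$ for $C_1$ large. One of the mixtures is then at distance at least $\epsilon/100$ from $\mathcal M_s$. Take $m=\lceil C_1^2/s^2\rceil$. ∎

## C Proofs for the Posterior Contraction Rate

**Proof of Theorem 2.** Since $\|f-f_0\|_1\le2$, we may assume that $s_n$ is below a small constant. Put $s=\max(2s_n,1/n)$. Take $G_1$ from Lemma A.4 and apply Lemma B.2 with separation $2s$. This gives $\bar f\in\mathcal M_{2s}$ with $N\le CL^p$ components, covariances $I$, centers in $\mathbb B_{C\sqrt L}$, and $\chi^2(f_{G_1},\bar f)\le Cs^8$.

By (2.1), the quantity $\Lambda$ in Lemma A.2 is at most $ns^8$ for $r=1$, and at most $CL^{p+1/2}ns^8$ for $r=2$. Lemmas A.2 and A.3(i) yield
$$D_n\ge\exp\{-C(L^{p+\alpha/2}+ns^8+\Lambda)\}\ge\exp(-Cn\epsilon_n^2)\quad\text{w.h.p.} \tag{C.1}$$
Under C4, almost every prior draw has the form $f_G$. These densities have complexity at most $CL^{p+1}\le Cn\epsilon_n^2$, so Lemma A.1(ii) completes the proof. ∎

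For the lower bounds, note that $f\notin\mathcal M_s$ implies $h_K\le e^{-\ell_n(s)}$ for $r=1$, and $h_K\le e^{-\ell(s)/K}$ for $r=2$. Using C5 and $K/2+\ell/K\ge\sqrt\ell$, we get
$$\Pi(f\notin\mathcal M_s)\le C\exp\{-\ell_n(s)^{1/r}\}. \tag{C.2}$$

**Proof of Theorem 3.** Take $G_d$ as in Lemma B.3, with $d=\vartheta s_n$ for a small constant $\vartheta<1/4$, and let $f_{G_d}$ be the true density. Assume either that $w=1$, or that $g$ is fixed and positive on $(0,\infty)$. Put
$$\bar f=(1-w)f_{G^\circ}+w\,\phi(\cdot\mid0,I+d^2uu^\top).$$
The laws $F_d$ and $\mathrm N(0,d^2uu^\top)$ share three moments. By Lemma B.1 and convexity, $\chi^2(f_{G_d},\bar f)\le12d^8$.

In Lemma A.2 we have $\Lambda=0$ if $w=1$. In the other case $\Lambda=O(1)$, because the centers of $\bar f$ are fixed and distinct. Hence $D_n\ge e^{-T}$ w.h.p., with $T=12\vartheta^8ns_n^8+CL$.

By (2.1) and (C.2), $\Pi(f\notin\mathcal M_{4d})\le Ce^{-ns_n^8}\le Ce^{-2T}$. Lemmas A.1(i) and B.3 now show that
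$$\{\|f-f_{G_d}\|_1\le\zeta\vartheta^4s_n^4\}\ \text{ is negligible.} \tag{C.3}$$
Taking $w=1$ proves (i).

For (ii), define recursively
$$G^{(j)}=(1-w_j)G^{(j-1)}+w_jF_{d_j},\qquad w_1=1,\quad w_j=n_{j-1}^{-2}.$$
At stage $j$, (C.3) applies with $G^\circ=G^{(j-1)}$, $w=w_j$ and a radius $c_js_n^4$. Choose $n_j\ge2n_{j-1}$, and with it $d_j$, so large that the expected posterior mass in (C.3) is at most $1/j$ and
$$j\epsilon'_{n_j}+4n_j^{-2}\le c_js_{n_j}^4 .$$

The $G^{(j)}$ converge in total variation. Taking each $\vartheta$ small keeps their supports in a fixed small ball, so the limit defines some $f_0\in\mathcal F$, with $\|f_0-f_{G^{(j)}}\|_1\le4n_j^{-2}$. The laws of $n_j$ observations under these two densities differ by $O(1/n_j)$ in total variation. Therefore, under $f_0$, the event $\{\|f-f_0\|_1\le j\epsilon'_{n_j}\}$ is negligible along $(n_j)$. The argument is unchanged along a subsequence. ∎

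**Proof of Corollary 1.** Condition (c) gives $ns_n^8\le CL^{2t}$, so (b) follows from Theorem 2. Clearly (b) implies (a).

Assume (a). If $ns_n^8/L^{2t}$ tended to infinity along a subsequence, Theorem 3(ii) would contradict (a). Hence $s_n<x_n:=(CL^{2t}/n)^{1/8}$ for a suitable $C$, and (2.1) gives $\ell(x_n)\le CL^{2t}$. For small $s$, take $n=\lceil s^{-9}\rceil$. Then $x_n\le s$, so $\ell(s)\le C\log^{2t}(1/s)$. ∎

## D Proofs for Unrestricted Covariance Matrices

**Proof of Theorem 4.** Suppose $D_n\ge e^{-T}$ w.h.p., with $T\to\infty$. By C2 and Lemma A.1(i), the event $\{K>CT\}$ is negligible. Lemmas A.5 and A.1(ii) then give the rate $\sqrt{TL/n}$, a bound that is trivial if $TL\ge n$. It remains to find $T$.

(i) Condition the mixing distribution on $\mathbb B_{C\sqrt L}$. Apply Lemma B.4 with $\sigma=1$ and spacing $2s$, where $s=c/\sqrt L$. For $c$ small this gives $\bar f\in\mathcal M_{2s}$ with at most $CL^p$ centers in $\mathbb B_{C\sqrt L}$ and $\|\bar f-f_0\|_1\le n^{-3}$. Lemmas A.2 and A.3(i), with $f_1=\bar f$, allow $T=CL^{p+\alpha/2}+\Lambda$. Here $\Lambda\le\ell_n(s)$ for $r=1$, and $\Lambda\le CL^{p/2}$ for $r=2$.

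(ii) Put $s=\max\{2s_n(\gamma),n^{-1/(2\gamma+p)}\}$ for $r=1$, and $s=n^{-1/(2\gamma+p)}$ for $r=2$. Let $\sigma$ be a large multiple of $s\sqrt L$. If $\sigma>1$ the claim is trivial, so suppose $\sigma\le1$.

Choose $R=(CL)^A$ with $P_0(\mathbb B_R^c)\le n^{-2}$, and take $G$ with $H(f_0,\phi_{\sigma^2}*G)\le A\sigma^\gamma$. Then
$$G(\mathbb B_R^c)\le2\int_{\mathbb B_R^c}\phi_{\sigma^2}*G\le4n^{-2}+4A^2\sigma^{2\gamma}.$$
So conditioning $G$ on $\mathbb B_R$ keeps the Hellinger error below $C\sigma^\gamma$.

Apply Lemma B.4 with $\theta=1/2$ and spacing $2s$, at an $L_1$ cost of at most $n^{-3}$. Then mix in, with weight $1/n$, the uniform distribution on the lattice points of $\mathbb B_{R+\sqrt p}$. The resulting $\bar f\in\mathcal M_{2s}$ has at most $L^Cs^{-p}$ centers, all in $\mathbb B_{L^C}$. It satisfies $H(f_0,\bar f)\le C\sigma^\gamma$, and $\bar f\ge n^{-C}$ on $\mathbb B_R$.

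By (2.1) and the choice of $s$, both $s^{-p}$ and $\Lambda$ are at most $Cns^{2\gamma}$. Lemmas A.2 and A.3(ii) therefore allow $T=L^Cns^{2\gamma}$. ∎

**Proof of Theorem 5.** Let $1/h=\lceil L^3/s_n(\gamma)\rceil$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^p$ and $\int\psi=0$. For signs $\xi_j$ and a small constant $a>0$, put
$$f_\xi=\phi+v,\qquad v(y)=ah^\gamma\sum_{j\in\{0,\dots,1/h-1\}^p}\xi_j\,\psi(y/h-j).$$
The $\gamma$-Hölder norm of $v$ is at most $Ca$. Also $f_\xi\ge\phi/2$ and $\chi^2(f_\xi,\phi)\le Ch^{2\gamma}$.

We first check that $f_\xi\in\mathcal H_\gamma$, using the iterated correction of Kruijer et al. (2010). Let $\Phi$ denote convolution with $\phi_{\sigma^2}$, fix an integer $J>\gamma/2$, and put $v_\sigma=\sum_{j<J}(1-\Phi)^jv$. Then $\Phi v_\sigma=v-(1-\Phi)^Jv$.

The signed measure defining $(1-\Phi)^J$ has vanishing moments of all orders below $2J$. Use Taylor's theorem on $\mathbb B_{2\sqrt p}$ and Gaussian tail bounds outside it. For $\sigma$ below a constant this gives
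$$|(1-\Phi)^Jv(y)|\le Ca\sigma^\gamma e^{-\|y\|^2},\qquad|v_\sigma(y)|\le Cae^{-\|y\|^2}.$$
For $a$ small, $G=\phi_{1-\sigma^2}+v_\sigma$ is therefore a probability density, and
$$H^2(f_\xi,\Phi G)\le\int(f_\xi-\Phi G)^2/f_\xi\le C\sigma^{2\gamma}.$$
Larger values of $\sigma$ are covered by taking $A$ large.

By the Varshamov–Gilbert bound, $\exp(ch^{-p})$ of the $f_\xi$ are at mutual $L_1$ distances at least $\epsilon=ch^\gamma$. For $s=h\log^2(1/h)$, the bound of Lemma B.5 is $o(h^{-p})$. Some $f_\xi$ is thus farther than $\epsilon/100$ from every member of $\mathcal M_s$. Take it as $f_{0,n}$.

Lemmas A.2 and A.3(i), with $\bar f=\phi$, give $D_n\ge e^{-T}$ w.h.p., where $T=C(nh^{2\gamma}+L)=o(ns_n(\gamma)^{2\gamma})$. Since $s<s_n(\gamma)$, (2.1) and (C.2) give $\Pi(f\notin\mathcal M_s)\le Ce^{-2T}$. By Lemma A.1(i), the ball of radius $\epsilon/100$ about $f_{0,n}$ is negligible. ∎

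## E Proof for the Number of Components

**Proof of Theorem 6.** Here $s_n=n^{-2/(16+\nu)}$, so the rate in Theorem 2 is $\epsilon_n\asymp L^{p/2+1/4}n^{-8/(16+\nu)}$. By (C.1), $D_n\ge e^{-T}$ w.h.p., with
$$T=Cn\epsilon_n^2\le L^Cn^{\nu/(16+\nu)}.$$
The upper bound on $K$ follows from C2 and Lemma A.1(i).

Take $f_{0,n}=f_{F_d}$, with $d^4$ a large multiple of $\epsilon_n$. By Theorem 2 and Lemma B.3, the event $\{f\in\mathcal M_{4d}\}$ is negligible. For $k=\ell(4d)/(2T)$, condition C5 gives
$$\Pi(f\notin\mathcal M_{4d},\ K\le k)\le Ce^{-\ell(4d)/k}=Ce^{-2T},$$
so this event is negligible as well. Hence $\{K\le k\}$ is negligible. Since $\ell(4d)\asymp\epsilon_n^{-\nu/4}$, we have $k\ge L^{-C}n^{\nu/(16+\nu)}$. ∎
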